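# Testing the martingale difference hypothesis one lag at a time: which linear processes go undetected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on martingale difference divergence or on the generalized spectrum condition on one lag at a time. They therefore examine a weaker statement than the martingale difference hypothesis. This article determines the gap between the two for causal linear processes with i.i.d. innovations of finite variance. The two hypotheses are equivalent whenever the kurtosis differs from 3, an infinite value included. They are equivalent for all such processes with moment index $\gamma$ if and only if $\gamma$ lies outside $(4,6)\cup(8,10)\cup(12,14)\cup\cdots$. For each $\gamma$ in these intervals we exhibit a predictable ARMA(1,1) process whose martingale difference divergence is zero at every lag, and we characterize all causal linear processes with this property. We also show that noncausal ARMA processes are never missed. Finally, we give conditions under which the pairwise hypothesis characterizes fundamental vector moving averages.

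*Keywords*: All-pass process, Conditional mean independence, Deny's theorem, Fundamentalness, Martingale difference hypothesis.

## 1 Introduction

A centered stationary series $\{X_t\}$ satisfies the martingale difference hypothesis (MDH) if
$$E(X_t\mid X_{t-1},X_{t-2},\dots)=0\quad\text{a.s.}\tag{1}$$
Tests that condition on the whole past exist (de Jong, 1996), but they can have low power and are hard to implement (Chang, Jiang and Shao, 2023). The usual practice is to test instead the *pairwise hypothesis*
$$E(X_t\mid X_{t-j})=0\quad\text{a.s., for every }j\ge1.\tag{2}$$
This is the approach of Hong (1999), Escanciano and Velasco (2006), Wang, Zhu and Shao (2022) and Rolla (2023), whose test is our starting point. The power of these tests comes from violations of (2). It is therefore necessary to know which violations of (1) are also violations of (2).

### Linear processes as alternatives

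We study this question for $X_t=\sum_k a_k\varepsilon_{t-k}$ with i.i.d. innovations. The class contains the all-pass processes, which are uncorrelated and yet dependent, and which have been proposed as models for returns (Breidt, Davis and Trindade, 2001; Lanne, Meitz and Saikkonen, 2013). They also arise as the linear prediction errors of noninvertible or noncausal ARMA processes.

Rosenblatt (1995, 2000) showed, under conditions on higher cumulants and on the roots, that such prediction errors violate (1) when the innovations are not Gaussian. Chen, Choi and Escanciano (2017) proved a multivariate version and based a generalized spectral test of fundamentalness on it. Velasco (2022) uses pairwise criteria to estimate possibly noninvertible models. The nonlinearity theorems concern (1), whereas the procedures examine (2).

### The gap between the two hypotheses

Put
$$\mathcal I=\bigcup_{m\ge1}(4m,\,4m+2),$$
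and call $\sup\{r:E|X_t|^r<\infty\}$ the *moment index*. We prove that a causal linear process which satisfies (2) but not (1) has kurtosis exactly 3 and moment index in $\mathcal I$. Every index in $\mathcal I$ occurs. The only moment assumption is a finite variance, and the coefficients need only be square summable.

The proof shows that (2) turns $-v^{-2}\log|Ee^{iv\varepsilon_t}|$ into a nonnegative harmonic function of a multiplicative random walk, to which Deny's (1960) theorem applies.

Several tools come from the theory of characterization problems (Kagan, Linnik and Rao, 1973). The use of Deny's theorem in that theory is described by Ramachandran and Lau (1991). The laws in our examples, a restriction on exponents modulo 4, and the Mellin transform method used for Theorem 6 go back to Linnik's (1953) work on identically distributed linear forms. To our knowledge, their connection with (2) and the resulting classification are new.

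Section 2 introduces the statistic and the assumptions. Section 3 contains the main results, Section 4 treats noncausal and multivariate processes, and Section 5 gives two applications. Proofs are in the Technical Appendix.

## 2 Martingale Difference Divergence and Linear Processes

Let $\sigma_j(v)=\operatorname{Cov}(X_t,e^{ivX_{t-j}})$. The martingale difference divergence (Shao and Zhang, 2014) at lag $j$ is given by
$$MDD^2(j)=\frac1\pi\int_{\mathbb R}\frac{|\sigma_j(v)|^2}{v^2}\,dv .$$
It vanishes for all $j\ge 1$ exactly when (2) holds. Replacing $\sigma_j$ by the sample covariance of the $n-j$ available pairs gives $\widehat{MDD}{}^2(j)$. Rolla's statistic is
$$M_n=\sum_{j=1}^{n-1}(n-j)K^2(j/p)\,\widehat{MDD}{}^2(j).$$

We use the following assumptions.

1. $X_t=\sum_{k\in\mathbb Z}a_k\varepsilon_{t-k}$, where the $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and characteristic function $\varphi$, and $\sum_k a_k^2=1$.
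2. The process is causal: $a_k=0$ for $k<0$, and $a_0\ne0$.
3. $K:\mathbb R\to[-1,1]$ is continuous at 0, $K(0)=1$, and $|K(z)|\le C|z|^{-b}$ for some $b>1/2$. The bandwidth satisfies $p\to\infty$ and $p/n\to0$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold and (2) fails. Then $\liminf_n M_n/n>0$ almost surely. Hence a test that compares $M_n$ with a critical value of order $O_P(p)$ has power tending to one.*

The critical value given by Rolla's normal approximation is of this order.

## 3 Testing the Martingale Difference Hypothesis One Lag at a Time

Write $x^{\langle s\rangle}=\operatorname{sgn}(x)|x|^s$, with $0^{\langle s\rangle}=0$. We call the innovation law *exceptional of index $\gamma>2$* if
$$|\varphi(v)|=\exp\{-v^2/2-q(v)v^\gamma\},\qquad v>0,\tag{3}$$
where $q\ge0$ is continuous, is not identically zero, and satisfies $q(\beta v)=q(v)$ for some positive $\beta\ne1$ and all $v>0$.

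**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\{X_t\}$ is not i.i.d. Then (2) holds if and only if, for some $\gamma\in\mathcal I$, the following three conditions are met.*

*(a) For every $j\ge1$,*
$$\sum_k a_{k+j}a_k=\sum_k a_{k+j}a_k^{\langle\gamma-1\rangle}=0 .$$

*(b) The innovation law is exceptional of index $\gamma$, and $q(|a_k/a_0|v)=q(v)$ whenever $a_k\neq0$.*

*(c) The continuous argument $h$ of $\varphi$ satisfies $\sum_k a_{k+j}h'(a_kv)=0$ for all $j\ge1$ and all $v$.*

*In that case $E\varepsilon_t^4=3$, and, for $r>0$, $E|\varepsilon_t|^r<\infty$ exactly when $r<\gamma$.*

Condition (c) is automatic for symmetric innovations. In (b), $q$ is constant unless all nonzero $|a_k|$ lie in one geometric progression. Apart from that lattice case, the only symmetric innovations that can escape detection form the two-parameter family of the next theorem.

**Theorem 3.** *Let $\gamma\in\mathcal I$. For all small $c>0$, $\varphi(v)=\exp(-v^2/2-c|v|^\gamma)$ is a characteristic function. There is $w\in(0,1)$ with*
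$$w^{\gamma-2}(1-w^\gamma)=(1-w^2)^{\gamma-1}.\tag{4}$$
*With these innovations, the stationary process*
$$X_t=wX_{t-1}-w\varepsilon_t+\varepsilon_{t-1}\tag{5}$$
*satisfies (2), but $E(X_t\mid X_{t-1},X_{t-2})$ is not almost surely zero. Moreover,*
$$\sup_{n>j\ge1}\,(n-j)\,E\widehat{MDD}{}^2(j)<\infty .$$

For example, $\gamma=5$ gives $w\approx0.585$. By the last bound, $M_n=O_P(p)$ under Assumption 3, which is its order for i.i.d. data. Versions of the statistic with fixed summable lag weights stay bounded in probability.

The observations and the innovations have the same moment index, and their fourth cumulants differ by the positive factor $\sum_k a_k^4$. The two theorems thus give a criterion that involves only the marginal law of the data.

**Corollary 4.** *Consider processes satisfying Assumptions 1 and 2, and let $\gamma\in[2,\infty]$. Hypotheses (1) and (2) are equivalent for all such processes with moment index $\gamma$ if and only if $\gamma\notin\mathcal I$. They are also equivalent whenever $EX_t^4\ne3$, including $EX_t^4=\infty$. In these cases both mean that $\{X_t\}$ is i.i.d.*

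The kurtosis criterion cannot be obtained by computing fourth moments. In (5) with $w^2=1/3$, one has $E(X_tX_{t-j}^3)=0$ for all $j\geq 1$ and every innovation law with four moments.

### Conditioning on two lags

**Proposition 5.** *Suppose Assumptions 1 and 2 hold and $E(X_t\mid X_{t-i},X_{t-j})=0$ for all $i,j\ge1$. Then $\{X_t\}$ is i.i.d.*

Every process described in Theorem 2 therefore violates the MDH, and the divergence computed on pairs of lags reveals it.

## 4 Noncausal and Multivariate Processes

**Theorem 6.** *Suppose Assumption 1 and (2) hold. Then $\{X_t\}$ is i.i.d. in each of the following cases:*

*(i) $A(z)=\sum_k a_kz^k$ is rational on the unit circle, and $a_k\ne0$ for infinitely many $k<0$;*

*(ii) all moments of $\varepsilon_t$ are finite.*

A rational filter not covered by (i) is causal after a shift of the innovations. Hence Corollary 4 also holds for the class of all stationary ARMA processes with i.i.d. innovations of finite variance, causal or not.

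For vector series, (2) conditions on the whole vector $X_{t-j}$.

**Theorem 7.** *Let $X_t=\sum_{k\ge0}U_k\varepsilon_{t-k}$, with square summable real $d\times d$ matrices and $\det U_0\ne0$. Let the $\varepsilon_t$ be i.i.d. with mean 0 and identity covariance. Suppose that either*

*(i) the components of $\varepsilon_t$ are independent, and none is Gaussian or exceptional; or*

*(ii) the characteristic function of $\varepsilon_t$ has no zeros, and $3<E(e^\top\varepsilon_t)^4\le\infty$ for every unit vector $e$.*

*Then (2) holds if and only if $U_k=0$ for all $k\ge1$.*

Case (i) includes independent components whose kurtoses differ from 3. Case (ii) includes the multivariate Student laws with finite variance.

## 5 Applications

Let $Y_t=\sum_{k\ge0}\Theta_k\varepsilon_{t-k}$, with $\det\Theta_0\ne0$ and shocks as in Theorem 7. Its one-step linear prediction errors $X_t$ form a causal linear process with leading coefficient $\Theta_0$. The shocks are fundamental, meaning linearly recoverable from the present and past of $Y$, exactly when $X_t=\Theta_0\varepsilon_t$. By Theorem 7, *the shocks are fundamental if and only if the prediction errors satisfy the pairwise hypothesis*. This is the identification property needed by a pairwise test such as that of Chen, Choi and Escanciano (2017).

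For S&P 500 excess returns, Rolla (2023) rejects serial independence and does not reject (2). Suppose both findings reflect the population. Theorem 3 shows that they do not imply the MDH, even within ARMA(1,1) models. If the kurtosis also differs from 3, however, they exclude every causal linear process and every ARMA process with i.i.d. innovations of finite variance, all-pass models included.

## Conclusions

Among causal linear processes and ARMA processes, conditioning on one lag at a time misses only the alternatives described in Theorem 2. These have Gaussian kurtosis and a moment index in $\mathcal I$. No assumption of finitely many moments excludes them, while any excess kurtosis does.

We have not classified nonrational two-sided filters whose innovations have only finitely many moments. Nor have we derived the limiting rejection probability of the standardized statistic under the processes of Theorem 3.

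## Technical Appendix

Let $x_0\in(0,\infty]$ be the first positive zero of $\varphi$. On $(-x_0,x_0)$ let $\psi=\log\varphi$ with $\psi(0)=0$, and put
$$g=-\operatorname{Re}\psi,\qquad G(x)=e^{-2x}g(e^x).$$
The function $g$ is even, nonnegative and $C^2$, and $G(x)\to1/2$ as $x\to-\infty$.

Let $Y=\sum y_k\varepsilon_{-k}$ and $Z=\sum z_k\varepsilon_{-k}$, with $y,z\in\ell^2$ and $\max|z_k|<x_0$. Then
$$Ee^{iZ}=\exp\sum_k\psi(z_k)\ne0,\qquad E(Ye^{iZ})=-i\,Ee^{iZ}\sum_k y_k\psi'(z_k).\tag{6}$$
For finite sums this follows from independence. It passes to the $L^2$ limit because $|\psi'(x)|\le C|x|$ on compact subsets of $(-x_0,x_0)$. The same argument applies to vector innovations. In particular, (2) implies
$$\sum_k a_{k+j}\psi'(a_kv)=0\qquad\text{for } j\ge1,\ |v|\max_k|a_k|<x_0,\tag{7}$$
and is equivalent to (7) when $x_0=\infty$.

We use four classical facts.

- If $|\varphi(v)|=e^{-v^2/2}$ near 0, the law is Gaussian, by moment determinacy and Cramér's theorem.
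- A characteristic function $e^P$ with $P$ a polynomial has $\deg P\le2$ (Marcinkiewicz).
- An entire quotient of two entire functions of exponential type has exponential type (Lindelöf).
- An $L^2$ function whose Fourier transform extends to an entire function of exponential type has compact support (Paley–Wiener).

We also recall the following result; see Ramachandran and Lau (1991, Chapter 8).

**Lemma 8 (Deny).** *Let $S$ be a real random variable that is not almost surely zero. Let $G\ge0$ be continuous on $\mathbb R$, with $G(x)=EG(x+S)$ for all $x$. Then $G(x)=q_0(x)+q_1(x)e^{\theta x}$. Here $q_0,q_1\ge0$ are continuous and have every point of the support of $S$ as a period, and $\theta$ is the nonzero real root of $Ee^{\theta S}=1$. If there is no such root, the second term is absent.*

### Proofs

**Lemma 9.** *Suppose $\varepsilon_t$ is not Gaussian, $x_0=\infty$, and $G(x)=EG(x+S)$ for all $x$, with $S$ not almost surely zero. Then the innovation law is exceptional, and $q(e^yv)=q(v)$ for every $y$ in the support of $S$.*

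*Proof.* Apply Lemma 8 and let $x\to-\infty$ along multiples of a nonzero period. Since $G\to1/2$, we get $q_1=0$ if $\theta<0$, and $q_0=1/2$ in every case. As the law is not Gaussian, $q_1\not\equiv0$, so $\theta>0$. This is (3) with $\gamma=2+\theta$ and $q(v)=q_1(\log v)$. ∎

**Lemma 10.** *An exceptional law has index $\gamma\in\mathcal I$ and fourth moment 3. Its absolute moment of order $r>0$ is finite exactly when $r<\gamma$.*

*Proof.* The variable $\eta=\varepsilon_1-\varepsilon_2$ has characteristic function $|\varphi|^2$. Since $q$ is bounded,
$$|\varphi(v)|^2=e^{-v^2}-2q(v)v^\gamma+o(v^\gamma),\qquad v\downarrow0 .$$
Let
$$R_i(x)=(-1)^{i+1}\Big\{\cos x-\sum_{l\le i}\frac{(-1)^lx^{2l}}{(2l)!}\Big\}.$$
Then $0\le R_i(x)\le Cx^{2i}$, and $R_i(x)\sim x^{2i+2}/(2i+2)!$ at 0. Suppose $E\eta^{2i}<\infty$ and $2i<\gamma$. The Taylor polynomials of order $2i$ of $|\varphi|^2$ and $e^{-v^2}$ then agree, so
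$$ER_i(v\eta)=2(-1)^iq(v)v^\gamma+o(v^\gamma)+O(v^{2i+2}).\tag{8}$$
If $2i+2\le\gamma$, Fatou's lemma gives $E\eta^{2i+2}<\infty$. By induction, all even moments of order at most $\gamma$ are finite.

If $\gamma$ were an even integer, $|\varphi|^2$ would be $C^\gamma$. Then $q$ would have a limit at 0 and, by its periodicity, be a positive constant. Marcinkiewicz's theorem excludes this.

Hence $2n<\gamma<2n+2$ for some $n\ge1$. Take $i=n$ in (8). The left side is nonnegative, and $q$ takes a fixed positive value along a sequence tending to 0. Therefore $n$ is even, that is, $\gamma\in\mathcal I$. Since $\gamma>4$, the fourth cumulant of $\eta$ vanishes, and so does that of $\varepsilon_t$.

For $2n<r<2n+2$, Tonelli's theorem gives $E|\eta|^r=C_r\int_0^\infty ER_n(v\eta)v^{-r-1}dv$. By (8), and because $q(e^x)$ has a positive mean over a period, the integral is finite exactly when $r<\gamma$. Finally, $\eta$ and $\varepsilon_t$ have finite moments of the same orders. ∎

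**Lemma 11.** *Let $W$ be a finite nonempty subset of $\{0<|w|<1\}$. Let $b_n=\sum_{w\in W}P_w(n)w^n$ and $c_n=\sum_{w\in W}Q_w(n)w^n$, with polynomial coefficients and every $P_w\ne0$. If $\alpha>0$ and $|c_n|=|b_n|^\alpha$ for all large $n$, then $\alpha\le1$.*

*Proof.* Let $T$ be the compact group generated by $\zeta=(w/|w|)_{w\in W}$. It is a finite union of cosets of a torus, and each of its points is a limit of $\zeta^n$ along some sequence $n\to\infty$. For real $t$ and $\omega\in T$ put
$$B(t,\omega)=\Big|\sum_w P_w(t)|w|^t\omega_w\Big|^2,\qquad D(t,\omega)=\Big|\sum_w Q_w(t)|w|^t\omega_w\Big|^2 .$$
Then $D=B^\alpha$ at $(n,\zeta^n)$ for large $n$.

Both functions are finite sums of terms $t^m\lambda^t$, with coefficients real analytic in $\omega$. Here $\lambda\ge\rho^2$, where $\rho=\min_W|w|$. In $B$, the factor multiplying $\rho^{2t}$ is $|\sum_{|w|=\rho}P_w(t)\omega_w|^2$, which is not identically zero. Fix a connected component of $T$ on which this remains so, and discard the coefficients that vanish identically there. The remaining coefficients are all bounded away from zero on some nonempty open subset $O$. At least one of them belongs to $D$, because $D=B^\alpha>0$ at $(n,\zeta^n)$ when $\zeta^n\in O$ and $n$ is large.

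Factor out of $B$ and $D$ their terms with the largest $\lambda$, and expand the logarithms. For large $t$ and $\omega\in O$ we obtain a convergent expansion
$$\log D-\alpha\log B=\beta\log t+\sum_{i\ge0}f_i(t,\omega)\lambda_i^t,\qquad 1=\lambda_0>\lambda_1>\cdots .$$
Each $f_i$ is a convergent series in descending integer powers of $t$, with coefficients continuous in $\omega$. Uniformly on $O$, the remainder after the $i$-th term is $O(\lambda^t)$ for every $\lambda>\lambda_{i+1}$.

Suppose some coefficient is not identically zero. Among the terms $\log t$ and $t^m\lambda_i^t$ with such a coefficient, there is one of largest order. Divide by it, evaluate at $(n,\zeta^n)$, and let $\zeta^n\to\omega\in O$. The left side is zero, so that coefficient vanishes at every $\omega\in O$, a contradiction.

Thus, for fixed $\omega\in O$, $D=B^\alpha$ for all large real $t$. The identity $B\,\partial_tD=\alpha D\,\partial_tB$ extends analytically to all $t$. As $t\to-\infty$, $\partial_tB/B\to2\log\rho$, while $\partial_tD/D$ has a limit at least $2\log\rho$. Since $\log\rho<0$, it follows that $\alpha\le1$. ∎

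***Proof of Proposition 1.*** Choose $j$ with $MDD^2(j)>0$. By ergodicity and Fubini's theorem, almost surely the sample covariance tends to $\sigma_j(v)$ for almost every $v$. Fatou's lemma gives $\liminf M_n/n\ge MDD^2(j)$. The second claim follows from $p/n\to0$. ∎

***Proof of Theorem 2.*** Assume (2). The $X_t$ are then orthonormal. As they are not i.i.d., the innovations are not Gaussian and $a_k\ne0$ for some $k\ge1$. There is no last such index $m$, since it would give $EX_mX_0=a_ma_0\ne0$.

*Step 1: a harmonic function.* We have $E\varepsilon_0X_j=a_j$ and $\sum a_j^2=E\varepsilon_0^2$. Equality in Bessel's inequality gives
$$\varepsilon_0=\sum_{j\ge0}a_jX_j .\tag{9}$$
Hence (2) implies $E(\varepsilon_0\mid X_0)=a_0X_0$. By (6), $\psi'(a_0v)=a_0\sum_k a_k\psi'(a_kv)$. Integrating and taking real parts,
$$g(a_0v)=a_0^2\sum_{k\ge0}g(a_kv),\qquad 0\le v<x_0/\max_k|a_k| .\tag{10}$$
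Choose an index $k$ with probability $a_k^2$, and let $S=\log|a_k/a_0|$. This variable is not almost surely zero. With $e^x=|a_0|v$, equation (10) reads $G(x)=EG(x+S)$.

*Step 2: $\varphi$ has no zeros.* Suppose $x_0<\infty$. The terms on the right of (10) are nonnegative, and one of them tends to infinity at the end of the range. So does the left side, which forces $|a_0|=\max_k|a_k|$. Then $S\le0$, and $G(x)=EG(x+S)$ for all $x<\log x_0$. The random walk with steps distributed as $S$ decreases to $-\infty$. Iteration and bounded convergence give $G(x)=1/2$ for all $x<\log x_0$. This contradicts $\varphi(x_0)=0$.

*Step 3: the law and the filter.* Lemmas 9 and 10 now give (b), $\gamma\in\mathcal I$ and the moment assertions. Under (b), the function $r(v)=g(v)-v^2/2$ satisfies $r(a_kv)=|a_k/a_0|^\gamma r(a_0v)$. Differentiating this relation, we find
$$\sum_k a_{k+j}g'(a_kv)=v\sum_k a_{k+j}a_k+\frac{a_0r'(a_0v)}{|a_0|^\gamma}\sum_k a_{k+j}a_k^{\langle\gamma-1\rangle}.\tag{11}$$
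The left side vanishes by (7), the first sum on the right vanishes by orthogonality, and $r'\not\equiv0$. This proves (a). The imaginary part of (7) is (c).

Conversely, (b) implies $x_0=\infty$ and (11). Conditions (a) and (c) then give (7) for all $v$, which is (2). ∎

***Proof of Theorem 3.***

*Step 1: the law.* Let $4m<\gamma<4m+2$ and $0<c\le1$. Write
$$\varphi(v)=e^{-v^2/2}-c|v|^\gamma e^{-v^2/2}+c^2r_c(v),$$
$$r_c(v)=e^{-v^2/2}|v|^{2\gamma}\int_0^1(1-u)e^{-cu|v|^\gamma}du .$$
Since $2\gamma>4m+3$, the derivatives of $r_c$ up to order $4m+3$ are continuous and bounded in $L^1$, uniformly in $c$. Its inverse Fourier transform is therefore at most $C(1+|x|)^{-4m-3}$ in modulus.

The inverse transform of $-|v|^\gamma e^{-v^2/2}$ is bounded and even. Rotate the ray of integration by $\pi/8$, rescale by $x$, and use dominated convergence. As $x\to\infty$, this gives
$$-\frac1\pi\operatorname{Re}\int_0^\infty v^\gamma e^{-v^2/2+ixv}dv\sim\frac{\Gamma(\gamma+1)\sin(\pi\gamma/2)}{\pi x^{\gamma+1}} .$$
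The constant is positive, and $\gamma+1<4m+3$. Thus the inverse transform of $\varphi$ is positive outside a compact interval that does not depend on $c$. On that interval the Gaussian term dominates when $c$ is small. The inverse transform is integrable with integral $\varphi(0)=1$, so it is a density. Its mean is 0 and its variance is 1.

*Step 2: the filter.* The left side of (4) is smaller than the right side near $w=0$ and larger near $w=1$, so a root exists. In (5), $a_0=-w$ and $a_k=(1-w^2)w^{k-1}$ for $k\ge1$. Hence $\sum a_k^2=1$ and, for $j\ge1$,
$$\sum_k a_{k+j}a_k^{\langle s\rangle}=(1-w^2)w^{j}\left\{\frac{(1-w^2)^s}{1-w^{s+1}}-w^{s-1}\right\}.$$
This vanishes at $s=1$ and at $s=\gamma-1$. So (7) holds for all $v$, and (2) follows.

*Step 3: two lags.* Put $s=\gamma-1$. By (6) and orthogonality, $E(X_1\mid X_0,X_{-1})=0$ would imply
$$0=\sum_k a_{k+1}(ua_k+a_{k-1})^{\langle s\rangle}=a_1(a_0u)^{\langle s\rangle}+a_2(a_1u+a_0)^{\langle s\rangle}+C(wu+1)^{\langle s\rangle}$$
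for all $u$, with $C$ constant. The last two terms are infinitely differentiable at $u=0$. The first is not, because $s$ is not an odd integer. This is a contradiction.

*Step 4: the statistic.* Let $\Phi(x)$ be the element $v\mapsto e^{ivx}-1$ of $L^2(dv/\pi v^2)$, so that $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$. By (2), $\xi_t=X_t\Phi(X_{t-j})$ has mean zero. With bars denoting averages over $N=n-j$ terms,
$$\widehat{MDD}{}^2(j)=\|\bar\xi-\bar X\,\bar\Phi\|^2 .$$

We follow the coupling method of Wu (2005). Since $E\varepsilon_t^4<\infty$, replacing $\varepsilon_{t-k}$ by an independent copy changes $\xi_t$ by at most $C(|a_k|+|a_{k-j}|^{1/2})$ in $L^2$. The same bound holds for $E(\xi_t\mid\mathcal F_{t-k})-E(\xi_t\mid\mathcal F_{t-k-1})$, where $\mathcal F_t=\sigma(\varepsilon_u:u\le t)$. These differences are orthogonal in $t$ for fixed $k$, and they sum over $k\ge 0$ to $\xi_t$. The bounds are summable uniformly in $j$, so $E\|\bar\xi\|^2\le C/N$. Also $E\bar X^4\le C/N^2$ and $E\|\bar\Phi\|^4\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

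***Proof of Proposition 5.*** The hypothesis includes (2), so (9) holds. It also gives $E(X_tX_s\mid X_0)=0$ for $0\le s<t$. For $t\ge1$, independence of the innovations and the shifted form of (9) yield
$$a_0=E(\varepsilon_tX_t\mid X_0)=a_0E(X_t^2\mid X_0).$$
Thus $Y=\varepsilon_0-a_0X_0=\sum_{j\ge1}a_jX_j$ satisfies $E(Y\mid X_0)=0$ and $E(Y\varepsilon_0\mid X_0)=1-a_0^2$.

We finish with the classical argument for a linear regression with constant variance. Apply (6) with $Z=vX_0+u\varepsilon_0$ and differentiate at $u=0$, where the sum $\sum_k y_k\psi'(z_k)$ vanishes. For small $v$, this gives
$$1-a_0^2=-(1-a_0^2)\psi''(a_0v).$$
Either $a_0^2=1$ or the innovations are Gaussian. In both cases $\{X_t\}$ is i.i.d. ∎

***Proof of Theorem 6.*** The $X_t$ are orthonormal, so $|A|=1$ almost everywhere on the circle. We may assume that the innovations are not Gaussian.

*(i)* We derive a contradiction. Fix $0<\delta<x_0$. The function $f(v)=g'(v)-v$ is odd, is $o(v)$ at 0, and does not vanish identically near 0. For $0<v\le\delta$ let $F_v(z)=\sum_k f(a_kv)z^k$. By (7), $F_v\bar A$ has no negative Fourier coefficients. Hence $F_v\in AH^2$, where $H^2$ is the Hardy space.

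Let $W$ be the set of poles of $A$ in $0<|z|<1$, which is nonempty by assumption. Let $R(z)=\sum_i r_iz^i$ have these poles as its zeros, with their multiplicities. For some $N\ge0$, $z^NRA$ is bounded and analytic in the disc, so $z^NRF_v\in H^2$. With $b_n=a_{-n}$, this gives
$$\sum_i r_if(b_{n+i}v)=0,\qquad n>N,\quad 0<v\le\delta .\tag{12}$$
By partial fractions, $b_n$ has the form required in Lemma 11 for $n>N$.

We claim that the functions $D_n(s)=\sum_i r_ib_{n+i}^{\langle s\rangle}$, $n>N$, have a common zero with $\operatorname{Re}s>1$. This is clear if all of them vanish identically, so suppose one does not. The Mellin transform
$$L(s)=\int_0^\delta f(v)v^{-s-1}dv$$
is analytic for $\operatorname{Re}s<1$. Integrating (12) against $v^{-s-1}$ gives
$$D_n(s)L(s)=\sum_{i:\,b_{n+i}\ne0}r_ib_{n+i}^{\langle s\rangle}\int_{|b_{n+i}|\delta}^{\delta}f(v)v^{-s-1}dv .$$
The right side and $D_n$ are entire of exponential type. Hence $L$ extends meromorphically, and each pole is a zero of every $D_n$.

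If $L$ had no pole, it would have exponential type by Lindelöf's theorem. The Paley–Wiener theorem, in the variable $\log v$, would then make $f$ vanish near 0. So a pole exists. It does not lie on $\operatorname{Re}s=1$, because $f(v)=o(v)$ implies $(1-x)L(x+iy)\to0$ as $x\uparrow1$. This proves the claim.

At such a zero $s$, the sequence $c_n=b_n^{\langle s\rangle}$ satisfies the recurrence with characteristic polynomial $R$. Thus $c_n=\sum_{w\in W}Q_w(n)w^n$ for $n>N$, while $|c_n|=|b_n|^{\operatorname{Re}s}$. This contradicts Lemma 11.

*(ii)* Infinitely many even derivatives of $g$ at 0 are nonzero. Otherwise the moments of $\varepsilon_1-\varepsilon_2$ would be generated by an entire function $e^P$, with $P$ a polynomial. Then $|\varphi|^2=e^P$, and the innovations would be Gaussian.

Differentiating the real part of (7), we get $\sum_k a_{k+j}a_k^n=0$ for all $j\ge1$ and infinitely many odd $n$. For each positive value $c$ taken by $|a_k|$, let $L_c=\{k:|a_k|=c\}$, a finite set. Letting $n\to\infty$ and treating the values $c$ in decreasing order gives
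$$\sum_{k\in L_c}\operatorname{sgn}(a_k)\,a_{k+j}=0,\qquad j\ge1 .$$

With $m_c=\min L_c$, this is a linear recurrence for $(a_k)_{k>m_c}$ whose extreme coefficients are nonzero. Its two-sided continuation $e^c$ is an exponential polynomial, possibly zero. At $j=0$ the displayed sum equals $c|L_c|>0$, so $a_{m_c}\ne e^c_{m_c}$.

All the $e^c$ agree for large $k$, so they equal one sequence $e$. Hence $m_c=\max\{k:a_k\ne e_k\}$ does not depend on $c$. The sets $L_c$ are disjoint, so there is only one, and the filter is finite. By orthogonality it has a single nonzero coefficient. ∎

***Proof of Theorem 7.*** Sufficiency is clear. Assume (2), and normalize so that $\operatorname{Var}X_t=\sum U_kU_k^\top=I$. Since $\sum\operatorname{tr}(U_k^\top U_k)=d$, the argument for (9) gives $\varepsilon_0=\sum_{j\ge0}U_j^\top X_j$. Consequently $\sum U_k^\top U_k=I$ and $E(\varepsilon_0\mid X_0)=U_0^\top X_0$.

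Let $\psi$ and $\Psi$ be the log characteristic functions of $\varepsilon_0$ and $X_0$, and let $g=-\operatorname{Re}\psi$. Near 0, and everywhere in case (ii),
$$\nabla\psi(U_0^\top v)=U_0^\top\nabla\Psi(v).$$
Differentiation shows that $\nabla^2\psi(U_0^\top v)\,U_0^\top U_0=U_0^\top\nabla^2\Psi(v)U_0$ is symmetric. Hence $\nabla^2\psi$ commutes with $U_0^\top U_0$.

In case (i), $\nabla^2\psi(x)=\operatorname{diag}(\psi_b''(x_b))$, and no $\psi_b''$ is constant near 0. Therefore $U_0^\top U_0$ is diagonal. After rotating $X_t$, we have $U_0=\operatorname{diag}(s_b)$ with $s_b>0$. Let the spaces $E_b$ be the coordinate axes.

In case (ii), rotate both $X_t$ and $\varepsilon_t$ so that $U_0$ is diagonal and positive. Let the $E_b$ be its eigenspaces, with distinct eigenvalues $s_b$. The Hessian of $\psi$ is block diagonal along them.

In both cases $g(x)=\sum_l g(\Pi_lx)$, where $\Pi_l$ projects onto $E_l$. For $x\in E_b$ we have $E(x^\top\varepsilon_0\mid x^\top X_0)=s_bx^\top X_0$. As in (10), it follows that
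$$g(x)=s_b^2\sum_{k,l}g(\Pi_lU_k^\top x/s_b),\qquad x\in E_b,\tag{13}$$
along each ray, up to the first zero of a characteristic function on the right. Thus $\mathcal G(x)=g(x)/|x|^2$ is harmonic for the Markov chain $Z_n$ that moves from $x\in E_b\setminus\{0\}$ to $\Pi_lU_k^\top x/s_b$ with probability $|\Pi_lU_k^\top x|^2/|x|^2$.

Suppose $U_k\ne0$ for some $k\ge1$. Then some $s_b<1$. For every such $b$ and every nonzero $x\in E_b$,
$$U_k^\top x\ne0\quad\text{for infinitely many }k.\tag{14}$$
Indeed, this holds for some $k\ge1$, and a last such index $m$ would give $E(x^\top X_mX_0^\top)=x^\top U_mU_0^\top\ne0$. Fix one such $b$.

*Case (i).* The axis index $J_n$ of $Z_n$ is a Markov chain with the doubly stochastic matrix whose entries are $\sum_k U_k(l,l')^2$. Its communicating classes are therefore closed, and we restrict attention to the class of $b$.

Let $x_l$ now denote the first positive zero of the characteristic function of component $l$. Comparing the two sides of (13), as in Step 2 of Theorem 2, gives $x_l|U_k(l,l')|/s_l\le x_{l'}$ for every nonzero entry. If one $x_l$ were finite, all would be. Then $|Z_n|/x_{J_n}$ would be nonincreasing, and it would tend to 0 by (14) and recurrence. Started at $|Z_0|<x_b$, the martingale $\mathcal G(Z_n)$ would be bounded with limit $1/2$. So $\mathcal G(Z_0)=1/2$ for all such $Z_0$, contradicting the zero at $x_b$. Hence (13) holds globally.

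Start with $J_0=b$, and put $S_n=\log(|Z_n|/|Z_0|)$. Let $G_l$ be the function $G$ of component $l$, and let $\tau$ be the first return time to $b$. For $n\ge1$, optional stopping gives
$$G_b(x)=E[G_b(x+S_\tau);\tau\le n]+\sum_{l\ne b}r_{n,l},\qquad r_{n,l}=E[G_l(x+S_n);J_n=l,\tau>n].$$
In particular, $EG_b(x+S_\tau)\le G_b(x)$ for every $x$.

We show that $r_{n,l}\to0$. Fix a path of positive probability from $b$ to $l$, with displacement $y$. Harmonicity and nonnegativity give $G_l(u)\le CG_b(u-y)$ for all $u$. Fix also a path of positive probability from $l$ to $b$ that meets $b$ only at its end, with displacement $y'$. The events that $J_n=l$, $\tau>n$ and the chain next follows this second path are disjoint for different $n$. Therefore
$$\sum_n r_{n,l}\le C'\,EG_b(x-y-y'+S_\tau)<\infty .$$
It follows that $G_b(x)=EG_b(x+S_\tau)$. By (14), $S_\tau$ is not almost surely zero. Lemma 9 makes component $b$ exceptional, contrary to (i).

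*Case (ii).* Let $\eta=\varepsilon_1-\varepsilon_2$. Then $|\varphi(x)|^2=1-|x|^2+ER_1(x^\top\eta)$, with $R_1$ as in Lemma 10. If $x\to0$ and $x/|x|\to e$, Fatou's lemma gives
$$\liminf\frac{ER_1(x^\top\eta)}{|x|^4}\ge\frac{E(e^\top\eta)^4}{24}>\frac12 .$$
By compactness, $|\varphi(x)|^2>e^{-|x|^2}$ on a punctured ball. So $H=1/2-\mathcal G$ is positive there, and $H(x)\to0$ as $x\to0$.

One step of the chain multiplies the norm by at most $\kappa=1/\min_l s_l$. Choose $\delta$ with $H>0$ on $0<|x|\le\kappa\delta$, and let $c>0$ be the minimum of $H$ on $\delta\le|x|\le\kappa\delta$. Fix $x\in E_b\setminus\{0\}$. Start the chain at $tx$, with $t>0$ small, and stop it when its norm exceeds $\delta$. By optional stopping and scale invariance,
$$H(tx)\ge c\,P_x\Big(\sup_n|Z_n|>\delta/t\Big).$$
Letting $t\to0$ shows that $\sup_n|Z_n|<\infty$ almost surely.

If $s_l=1$, then $U_k\Pi_l=0$ for all $k\ge1$, so the chain never enters $E_l$. By (14) and compactness of the unit spheres, for each $\epsilon>0$ the probability that the next step multiplies the norm by less than $\epsilon$ is bounded away from zero. Such steps occur infinitely often, so $\liminf_n|Z_n|=0$.

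The nonnegative martingale $\mathcal G(Z_n)$ converges almost surely, and its limit must therefore be $1/2$. Fatou's lemma gives $\mathcal G(x)\ge1/2$. For small $x$ this contradicts $H(x)>0$. ∎
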